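# Exact Statistics of Chaotic Coherent Perfect Absorbers at Arbitrary Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic cavity with localized losses absorbs a suitable wave completely at isolated values of the energy and the loss strength. We determine the density of these points for any fixed numbers of leads and point absorbers, arbitrary couplings and an arbitrary loss pattern, with or without time-reversal invariance. The cavity is a large Wigner matrix with sub-Gaussian entries. In the bulk of its spectrum the points converge in distribution to a universal process, whose mean density is an explicit finite-dimensional integral. The formula implies an exact duality between weak and strong loss. At the band center it has a closed form for one absorber and ideal leads. There it also has an elementary limit with sharp edges for $M$ identical leads of transparency $T$ and $d$ identical absorbers, when $M$ and $d$ grow in proportion. The support of this limit splits in two when $T<d/(M+d)$.

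*Introduction –* A coherent perfect absorber (CPA) is a lossy structure that emits nothing when it is fed with the right wave at the right frequency [1]. The effect has been observed in disordered media and complex networks [2,3]. It imposes two real conditions, so a given cavity is a CPA only at isolated points in the plane of the energy $E$ and the loss strength $\gamma$. The basic design question is how many such points there are, and at which losses.

Li, Suwunnarat, Fleischmann, Schanz and Kottos [4] raised this question for chaotic cavities with localized losses and answered it to first order in the coupling to the leads. They also found a second family of CPAs at strong loss, which they attributed to self-trapping of the zeros of the scattering matrix. They noted that strong coupling requires a non-perturbative theory.

Later work, reviewed in [7], solved a related problem: the statistics of the complex zeros at a *fixed* loss. Fyodorov, Suwunnarat and Kottos [5] obtained the density of zeros for one absorber. Osman and Fyodorov [6] obtained their correlation functions for broken time-reversal invariance. For uniform loss such information suffices, because all zeros move down together (see, e.g., [8]). With localized loss the zeros cross the real axis in both directions. The number of zeros below the axis records the difference between the two kinds of crossing, whereas the number of CPAs is their sum. To our knowledge this sum has not been computed beyond perturbation theory.

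Here we compute the densities of both kinds of crossing, at any coupling, in the limit of a large Wigner matrix. We then derive the law of the self-trapped CPAs, recover the distribution of [4], and evaluate the result in two strongly coupled regimes. The longer proofs are in the Supplemental Materials.

*Model and CPA condition –* Let $H_0$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) Wigner matrix with $\langle|(H_0)_{ij}|^2\rangle=1/N$. Its independent real components are rescaled copies of one centered sub-Gaussian variable. For $\beta=2$ the real and imaginary parts of an off-diagonal entry have equal variance. The box distribution used in [4] is an example.

Leads are attached at the sites $1,\dots,M$, and absorbers at the sites $M+1,\dots,n$, where $n=M+d$ and $M,d\ge1$. Absorber $j$ has loss $\gamma\theta_j$, with a fixed pattern $\theta_j>0$. A CPA is a pair $E\in\mathbb R$, $\gamma>0$ with
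$$
\det\Big(H_0+\sum_{j\le M}\sigma_j(E)\,e_je_j^\dagger-i\gamma\sum_{j>M}\theta_j\,e_je_j^\dagger-E\Big)=0 .\tag{1}
$$
Here $\sigma_j$ is the self-energy of lead $j$ for purely incoming waves. We fix $E_0\in(-2,2)$ and assume only that $\sigma_j$ is analytic near $E_0$, with $\operatorname{Im}\sigma_j(E_0)>0$. This covers the tight-binding leads of [4].

A CPA has sign $+$ if the zero of (1) moves down through the real energy axis as $\gamma$ increases, and sign $-$ if it moves up. This sign is the winding number familiar from the study of scattering singularities [9].

Let $\rho=\sqrt{4-E_0^2}/2\pi$. We use the coordinates
$$x=N\rho\,(E-E_0),\qquad t=\ln\gamma ,$$
so that $x$ counts mean level spacings. Put $b_j=(\sigma_j(E_0)-E_0/2)/\pi\rho$ for a lead and $b_j=(-i\gamma\theta_j-E_0/2)/\pi\rho$ for an absorber. Define
$$
\eta_j=\operatorname{sgn}\operatorname{Im}b_j,\qquad g_j=\frac{1+|b_j|^2}{2|\operatorname{Im}b_j|},\qquad h_j=\frac{1+b_j^2}{2|\operatorname{Im}b_j|}.\tag{2}
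$$
Then $|h_j|^2=g_j^2-1$. The transparency of a lead is $T_j=2/(1+g_j)$, and the lead is ideal if $T_j=1$.

*The density of CPAs –* Let $u\in\mathbb C^n$ consist of two independent, uniformly distributed unit vectors, one in $\mathbb C^M$ and one in $\mathbb C^d$. For $\beta=1$ put $v=\bar u$. For $\beta=2$ let $v$ be an independent copy of $u$. Let $s\in[-1,1]$ be independent of both, with density proportional to $(1-s^2)^{k-1}$, where
$$k=\beta(n+1)/2 .$$
Set $p_u=\sum_jg_j|u_j|^2$, define $p_v$ in the same way, and put
$$
q=\sum_jh_j\bar v_ju_j,\qquad w=\sum_{j>M}\bar v_ju_j,\qquad \Delta=p_up_v-|q|^2,
$$
$$
J=\operatorname{Re}(\bar wq)+s\sqrt{p_up_v|w|^2-(\operatorname{Im}\bar wq)^2},\qquad J_\pm=\max(\pm J,0).
$$
For $|\lambda|<1$ write $G_j=g_j+\eta_j\lambda$ and
$$
D(\lambda)=\prod_jG_j\left[(1-\lambda^2)\sum_j\frac{|u_j|^2}{G_j}\sum_j\frac{|v_j|^2}{G_j}+\Big|\sum_j\frac{\eta_jh_j\bar v_ju_j}{G_j}\Big|^2\right].
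$$
Finally, let $\chi_1=1-\lambda_1^2$ and $\chi_2=(\lambda_1-\lambda_2)^2$.

**Theorem 1.** *Fix $M$, $d$, $E_0$, the leads and the loss pattern. As $N\to\infty$, the signed CPA points $(x,t)$ converge in distribution, locally, to a point process that is stationary in $x$ and independent of the law of the matrix entries. The mean density of its points of sign $\pm$, with respect to $dx\,dt$, is*
$$
\boxed{\;\nu_\pm(t)=\frac{(n+1)\,n^{\beta-1}}{4\,\mathrm B(M,d)^{\beta}}\left\langle\frac{J_\pm}{\Delta^{k+1}}\int_{[-1,1]^\beta}\chi_\beta\prod_{l=1}^{\beta}D(\lambda_l)\,d\lambda_l\right\rangle\;}\tag{3}
$$
*where $\mathrm B$ is Euler's beta function.*

Thus $\nu=\nu_++\nu_-$ is the number of CPAs per level and per unit of $\ln\gamma$. The vector $u$ describes the absorbed wave: $|u_j|^2$ is the fraction of the power entering through lead $j$, or dissipated in absorber $j$. Inserting a function of these fractions in (3) weights each CPA by that function.

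The proof turns (1) into the condition that an $n\times n$ Hermitian pencil with indefinite metric $\eta=\operatorname{diag}(\eta_j)$ has the eigenvalue $i$. We count the solutions by the Kac–Rice method, using the time-delay law of Brouwer, Frahm and Beenakker [10]. The main step is to split off the plane spanned by the right and left eigenvectors together. The modulus of the Jacobian depends only on this plane, so the rest of the matrix can be integrated out exactly. This step is modeled on Edelman's treatment of complex eigenvalues of real Gaussian matrices [11]. Random pencils with an indefinite metric were studied by other methods in [12].

*Self-trapping and weak coupling –* For an absorber, (2) reads
$$
g_j=\frac{(\gamma\theta_j)^{-1}+\gamma\theta_j}{2\pi\rho},\qquad h_j=\frac{(\gamma\theta_j)^{-1}-\gamma\theta_j+iE_0}{2\pi\rho}.
$$
The symmetry of $g_j$ under inversion of the loss was noted in [5] for the density of zeros. It extends to the CPAs, with a reversal of sign.

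**Corollary 1.** *For all leads and all $E_0\in(-2,2)$, one has $\nu_+(t;\theta)=\nu_-(-t;\theta^{-1})$. In particular $\nu(t)=\nu(-t)$ if all $\theta_j=1$.*

*Proof.* Inverting the losses fixes $g_j$ and sends $h_j$ to $-\bar h_j$ on the absorbers. Substitute $u_j\to e^{i\phi_j}\bar u_j$ and $v_j\to e^{-i\phi_j}\bar v_j$, with $e^{2i\phi_j}=-1$ on the absorbers and $h_je^{2i\phi_j}=\bar h_j$ on the leads. This preserves the law of $(u,v)$. The combined operation fixes $\Delta$ and $D$ and sends $(q,w)$ to $(\bar q,-\bar w)$. Together with $s\to-s$, it sends $J$ to $-J$. ∎

For identical absorbers, the self-trapped CPAs at $\gamma>1$ are therefore exactly as frequent as those at $\gamma<1$, at every coupling.

In the rest of the main text we take **$E_0=0$, all $\theta_j=1$, and identical leads** of transparency $T$. We write
$$g_L=2/T-1,\qquad g=\cosh t,\qquad h=-\sinh t,\qquad p=g_L+g .$$

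**Corollary 2.** *Let $\sigma_j(0)=i\kappa$ and $\gamma=\kappa\tilde\gamma$. As $\kappa\to0$ at fixed $\tilde\gamma$, $M$ and $d$, one has $\nu_-\to0$ and*
$$
\nu_+\to\frac1{\mathrm B(\beta M/2,\beta d/2)}\,\frac{\tilde\gamma^{\beta M/2}}{(1+\tilde\gamma)^{\beta n/2}} .\tag{4}
$$

Since $dt=d\tilde\gamma/\tilde\gamma$, this is the distribution of [4], normalized to one CPA per level. By Corollary 1 the self-trapped family obeys the same law in the variable $1/(\kappa\gamma)$.

*One absorber –* At the opposite extreme of ideal leads, (3) has a closed form. Let $r=(1-\gamma)/(1+\gamma)$.

**Corollary 3.** *For $d=1$ and $T=1$,*
$$
\nu_\pm=\frac{\beta M}{2(M+1)}\,(1-r^2)^{\beta M/2}\,\big\langle(r+s)_\pm\big\rangle .\tag{5}
$$
*For $M=1$ the total number $\int\nu\,dt$ of CPAs per level is $32/(9\pi)$ if $\beta=1$, and $8/7$ if $\beta=2$. As $M\to\infty$ it is asymptotic to $2\sqrt2/M$ in both classes.*

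*Proof.* Here $p=2/(1-r^2)$, $\Delta=2p$, $D(\lambda)=\Delta(1+\lambda)^{M-1}$ and $J=p(r+s)$. The integral of $\chi_\beta\prod_l(1+\lambda_l)^{M-1}$ equals $2^{n+1}/[n(n+1)]$ for $\beta=1$, and $2^{2n+1}/[n^2(n^2-1)]$ for $\beta=2$. This gives (5).

For the totals use $|dt|=2|dr|/(1-r^2)$. When $M=1$, integration over $r$ leaves $\langle\sqrt{1-s^2}+s\arcsin s\rangle=32/(9\pi)$ or $\langle1+s^2\rangle=8/7$. For large $M$, rescale $r$ and $s$ by $(\beta M)^{-1/2}$. Dominated convergence shows that $M\int\nu\,dt$ tends to $\sqrt{2\pi}$ times the mean modulus of a sum of two independent standard normal variables, which is $2\sqrt2$. ∎

The signed density integrates to
$$\int_{-\infty}^t(\nu_+-\nu_-)\,dt'=\frac{(1-r^2)^{\beta M/2}}{M+1}.$$
For $\beta=2$ this is the fraction of zeros below the axis given by Eq. (13) of [5] at ideal coupling, which provides an independent check. The rise and fall of this fraction accounts for only $2/(M+1)$ CPAs per level. For large $M$ the true number is larger by a factor $\sqrt2$.

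Perturbation theory predicts a gap in $\tilde\gamma$ that grows linearly with $M$ [4]. Equation (5) shows that with ideal leads the CPAs instead concentrate at the matched loss $\gamma=1$, in a window $|\ln\gamma|\sim M^{-1/2}$.

*Many leads and many absorbers –* When $M$ and $d$ are both large, the gap becomes sharp and a second gap can open.

**Theorem 2.** *Take $E_0=0$, all $\theta_j=1$, and identical leads. Let $M,d\to\infty$ in (3), with $d/n\to\mu\in(0,1)$ and with $T\in(0,1]$ and $\gamma$ fixed. Put $\lambda_*=(1-\mu)g-\mu g_L$. If $|\lambda_*|<1$, then for both values of $\beta$*
$$
\nu_\pm\to\frac{1-\mu}{8}\,\frac{(\Omega\pm h)^2}{\Omega},\qquad \Omega=\sqrt{h^2+\frac{1-\lambda_*^2}{1-\mu}} .\tag{6}
$$
*If $|\lambda_*|>1$, then $\nu$ tends to zero exponentially in $n$.*

In terms of $\gamma$, the window $|\lambda_*|<1$ is
$$
\frac{\mu}{1-\mu}\,\frac{1-T}{T}\;<\;\frac{(1+\gamma)^2}{4\gamma}\;<\;1+\frac{\mu}{(1-\mu)T}.\tag{7}
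$$
The right inequality gives the least loss at which CPAs occur with nonvanishing density. The left inequality gives a transition at $T=\mu$. For $T<\mu$ the ordinary and the self-trapped CPAs form two separate bands, and CPAs at the matched loss $\gamma=1$ are exponentially rare. For $T>\mu$ the two bands merge.

For ideal leads, (6) becomes
$$
\nu\,|dt|=\frac{1-\mu}{\sqrt\mu}\,\frac{\mu+r^2}{(1-r^2)^2}\,|dr|,\qquad |r|<\sqrt\mu .
$$
The threshold loss is then $(1-\sqrt\mu)/(1+\sqrt\mu)$. The edge $\sqrt\mu$ coincides with the limiting spectral radius of a truncated unitary matrix [13].

*Conclusions –* Equation (3) gives the density of CPAs of a large random-matrix cavity at every coupling and for every pattern of finitely many point absorbers. It contains the perturbative law, determines the law of the self-trapped family, and yields the window (7). The limit $N\to\infty$ is taken first throughout. Theorem 1 asserts convergence in distribution and identifies the mean density of the limit; it makes no claim about moments at finite $N$. Scarred, diffusive and localized systems lie outside the model.

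## Supplemental Materials

*S1. Lagrangian subspaces –* Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. For $\beta=1$, "Hermitian" means real symmetric, and real subspaces are complexified when needed. Let $dX$ be Lebesgue measure on the independent real components of a Hermitian matrix. The Lorentzian law on $m\times m$ Hermitian matrices is $c_m\det(1+X^2)^{-a_m}dX$, where
$$
a_m=\frac{\beta(m-1)}2+1,\qquad c_0=1,\qquad \frac{c_m}{c_{m-1}}=\frac{4^{a_m-1}\Gamma(a_m)}{\pi^{a_m}} .\tag{S1}
$$
Under this law $(X+i)(X-i)^{-1}$ belongs to the circular ensemble, COE or CUE [14].

Equip $\mathbb F^{2m}$ with its Euclidean norm and the form $\omega((\xi,\zeta),(\xi',\zeta'))=\xi^\dagger\zeta'-\zeta^\dagger\xi'$. A Lagrangian is an $m$-dimensional subspace on which $\omega$ vanishes, such as the graph of a Hermitian matrix.

Let $\mathcal U_m$ be the compact group preserving the norm and $\omega$. It commutes with $\mathcal I(\xi,\zeta)=(-\zeta,\xi)$ and acts transitively on Lagrangians. The invariant law is the Lorentzian law on graphs. The stabilizer of a Lagrangian $L$ acts on $L$ as its full isometry group.

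The velocity of a curve of Lagrangians is a Hermitian form on $L$. For the graph of $K(x)$, its matrix in an orthonormal basis of $L$ is
$$Q=(1+K^2)^{-1/2}K'(1+K^2)^{-1/2}.$$

*S2. The large-$N$ limit –* Split $H_0$ into blocks, with $H_{11}$ on the first $n$ sites and $Y=H_{21}$. Define
$$
K_N(x)=\frac1{\pi\rho}\Big[E-\frac{E_0}2-H_{11}+Y^\dagger(H_{22}-E)^{-1}Y\Big].
$$
Away from the poles of $K_N$, Schur's formula turns (1) into $\det(K_N(x)-b_N(x,t))=0$. Here $b_N\to b(t)=\operatorname{diag}(b_j)$ locally in $C^1$.

The function $K_N$ is a matrix Herglotz function with spectral measure $\pi^{-1}\sum_jf_jf_j^\dagger\delta_{x_j}$. The $x_j$ are the rescaled eigenvalues of $H_{22}$, and $f_j=\sqrt N\,Y^\dagger\psi_j$, where $\psi_j$ are its eigenvectors.

**Lemma 1.** *$K_N$ converges in law, jointly with the points $(x_j,f_jf_j^\dagger)$, to a meromorphic function $K$ whose law depends only on $\beta$ and $n$. Its poles are simple, with residues of rank one. The law of the curve $L(x)=\operatorname{graph}K(x)$ is invariant under translations of $x$ and under $\mathcal U_n$. At fixed $x$, the matrix $Q$ is distributed as $\pi W^{-1}$, where $W>0$ has density proportional to $\det W^{\beta n/2}e^{-\beta\operatorname{tr}W/2}$.*

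The last assertion is the law of [10], which we rederive. The scalar analogue of the convergence argument is due to Aizenman and Warzel [17].

*Proof.* We use three published facts about Wigner matrices.

- At a fixed bulk energy the rescaled eigenvalues converge to the $\mathrm{sine}_\beta$ process [15].
- The largest eigenvector component tends to zero in probability [16].
- The normalized trace of the resolvent at $E+iy$ differs from the semicircle transform by $O(1/Ny)$ in probability, uniformly for bulk $E$ and $C/N\le y\le1$ [16].

The difference between $N$ and $N-n$ produces only an asymptotically constant shift in $x$, which does not affect these statements. They imply the following two properties.

(a) The marked points converge to the $\mathrm{sine}_\beta$ process of unit density, with independent standard Gaussian vectors $f_j\in\mathbb F^n$. Indeed, $Y$ is independent of $H_{22}$, and the $\psi_j$ are orthonormal and delocalized. Lindeberg's theorem therefore applies conditionally on $H_{22}$.

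(b) $K_N(iR)\to i$ in probability when $N\to\infty$ and then $R\to\infty$. Indeed, let $\mathcal G=(H_{22}-E)^{-1}$. The conditional mean of $Y^\dagger\mathcal GY$ is $N^{-1}\operatorname{tr}\mathcal G$, which tends to $-E_0/2+i\pi\rho$. Its entries have conditional variance at most $CN^{-2}\operatorname{tr}\mathcal G^\dagger\mathcal G=O(1/R)$.

Any sequence of Herglotz functions satisfying (a) and (b) converges, and all such sequences have the same limit. To see this, note that (b) gives tightness, because Herglotz functions bounded at one point form a compact family. Couple two subsequential limits so that their spectral measures agree. They then differ by $C+C'x$. This difference tends to zero in probability along $x=iR$, so $C=C'=0$. Properties (a) and (b) survive a shift of $x$, which proves stationarity.

For the remaining assertions we use a more convenient sequence. Let $H$ be Lorentzian of size $N$ and set
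$$F_N(x)=\big[(1+EH)(H-E)^{-1}\big]_{11},\qquad E=\pi x/N .$$
Property (a) holds because $U=(H+i)(H-i)^{-1}$ is circular, with Haar eigenvectors independent of its eigenvalues.

To check (b), write $F_N-i=2i\sum_{l\ge1}\omega_E^l\,(U^l)_{11}$, where $\omega_E=(E-i)/(E+i)$. The terms are orthogonal by phase invariance. Averaging over the eigenvectors and using $\langle|\operatorname{tr}U^l|^2\rangle\le2N$ [18] gives $\langle\|(U^l)_{11}\|^2\rangle\le C/N$. Hence $\langle\|F_N(iR)-i\|^2\rangle\le C/R$ for large $N$, and so $F_N\to K$.

The graph of $F_N(x)$ arises from the invariantly distributed Lagrangian $\{(Hy,y)\}$ in three steps. One applies $1+E\mathcal I$, imposes $\xi=0$ on the last $N-n$ sites, and projects onto the first $n$ sites. Each step commutes with $\mathcal U_n$. This proves the invariance of the whole curve.

Finally, $H^{-1}$ is Lorentzian. Write its $11$ block as $F=F_N(0)$ and its $21$ block as $Z(1+F^2)^{1/2}$. At $x=0$ we then have $Q=(\pi/N)(1+Z^\dagger Z)$. Schur's formula gives
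$$\det(1+H^{-2})=\det(1+F^2)\,\big|\det\big(X+i(1+ZZ^\dagger)\big)\big|^2,$$
where $X$ is a Hermitian translate of the $22$ block. Integrating over $X$ shows that $Z$ has density proportional to $\det(1+Z^\dagger Z)^{-\beta(N+n-1)/2-1}$. This is the law of $Z_0W^{-1/2}$, with $Z_0$ a standard Gaussian matrix independent of $W$. Since $Z_0^\dagger Z_0/N\to1$, we get $Q\to\pi W^{-1}$. ∎

*S3. The counting formula –* Let $A=\operatorname{Im}b$ and
$$
V(u)=\big(|A|^{-1/2}u,\;b|A|^{-1/2}u\big),\qquad \tilde V(v)=\big(|A|^{-1/2}v,\;\bar b|A|^{-1/2}v\big).
$$
Then $\|V(u)\|^2=2p_u$, $\|\tilde V(v)\|^2=2p_v$ and $\tilde V(v)^\dagger V(u)=2q$.

A limiting CPA is a point $(x,t)$ at which $L(x)$ contains some $V(u)\ne0$. The graph of $\bar b$ is the $\omega$-orthogonal complement of the graph of $b$. Hence $L(x)$ also contains some $\tilde V(v)\neq0$, and for $\beta=1$ we take $v=\bar u$. Since $\omega$ vanishes on $L$, we have $u^\dagger\eta u=v^\dagger\eta v=0$. The graphs of $b$ and $\bar b$ meet only at zero, so $V(u)$ and $\tilde V(v)$ span a plane $\Pi\subset L$. Put $\tau=v^\dagger\eta u$.

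We first remove the exceptional configurations. At fixed $t$ the triples $(L,[u],[v])$ form a connected analytic manifold. It is a bundle over $\beta$ copies of the projective null cone, each of dimension $2n-3$. Its fiber is the space of Lagrangians of size $n-2$. Its dimension is therefore two less than that of the space of all $L$.

The triples for which $\tau=0$, or for which $L$ is not a graph, form a proper analytic subset. If $L$ meets the graph of $b$ in dimension at least two, one can choose the vectors so that $\tau=0$. All these exceptional $L$ thus have codimension at least three.

By Lemma 1 we may replace $L(x)$ by $OL(x)$, with an independent Haar element $O\in\mathcal U_n$. Condition on the curve $L$. There are only two parameters $(x,t)$, so for almost every $O$ no CPA is exceptional. At every CPA, $z=i$ is then a simple root of
$$
\det(X-z\eta)=0,\qquad X=|A|^{-1/2}(K-\operatorname{Re}b)|A|^{-1/2},
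$$
with $Xu=i\eta u$ and $Xv=-i\eta v$.

The root $z$ is a submersive function of $X$, as the proof of Lemma 2 below shows. It is therefore also a submersive function of $O$. By Sard's theorem, all CPAs are almost surely nondegenerate solutions of $z(x,t)=i$. The coarea formula in $(x,t,O)$ gives their mean density as
$$\Big\langle\delta^2(z-i)\,\Big|\det\frac{\partial z}{\partial(x,t)}\Big|\Big\rangle .$$
In this average $K$ is Lorentzian. For each value of $OL(x)$ the remaining freedom in $O$ is the stabilizer, which conjugates $Q$ by a Haar isometry. Hence $Q$ may be taken to be $\pi W^{-1}$, independent of $K$.

Nondegeneracy also proves the convergence in Theorem 1. Use a Skorokhod coupling in Lemma 1. Near a pole write $K_N=K_N^{\rm reg}+ff^\dagger/[\pi(x_j-x)]$, with $f\ne0$. The graph continues through the pole as
$$L_N(x)=\{(\xi,\;K_N^{\rm reg}\xi+cf):\ f^\dagger\xi=\pi(x_j-x)c\}.$$
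Equation (1) says exactly that $L_N(x)$ meets the graph of $b_N$ nontrivially. Moreover $L_N\to L$ locally in $C^1$. Nondegenerate solutions and their orientations are stable under such convergence, and by compactness no others appear.

It remains to compute the density. Put $y=(1+K^2)^{1/2}|A|^{-1/2}u$, and define $\tilde y$ from $v$ in the same way. These vectors have the same Gram matrix as $V(u),\tilde V(v)$. Differentiating the simple root gives
$$\partial_xz=\tilde y^\dagger Qy/\tau,\qquad \partial_tz=iw/\tau .$$
The Jacobian is therefore $\operatorname{Re}(\bar w\,\tilde y^\dagger Qy)/|\tau|^2$. The complex zero moves with velocity $dx/dt=-iw/(\tilde y^\dagger Qy)$, so the sign of the Jacobian is the sign of the CPA.

The numerator of the Jacobian equals $\operatorname{tr}QP$, where $P=\frac12(\bar w\,y\tilde y^\dagger+w\,\tilde yy^\dagger)$. This matrix is real for $\beta=1$. Its two possibly nonzero eigenvalues are
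$$m_\pm=\operatorname{Re}(\bar wq)\pm\sqrt{p_up_v|w|^2-(\operatorname{Im}\bar wq)^2}.$$
By invariance, $\operatorname{tr}QP$ has the law of $m_+Q_{11}+m_-Q_{22}$.

A Schur complement $W'$ of $W$ again has density proportional to $\det W'^{\,\beta n/2}e^{-\beta\operatorname{tr}W'/2}$. For size one this gives $\langle Q_{11}\rangle=\pi/n$. For size two it gives $(Q_{11},Q_{22})=\pi(W'_{22},W'_{11})/\det W'$.

Absorb the factor $1/\det W'$ into the density. The diagonal entries of $W'$ then become independent gamma variables of shape $k$. Their difference divided by their sum has the law of $s$ and is independent of the sum. The normalization is fixed by $\langle Q_{11}+Q_{22}\rangle=2\pi/n$. We conclude that
$$
\nu_\pm=\frac{2\pi}n\Big\langle\delta^2(z-i)\,\frac{J_\pm}{|\tau|^2}\Big\rangle,\tag{S2}
$$
where the average is over $s$ and the Lorentzian matrix $K$. Here and below, an extra weight depending on $[u]$ can be carried along unchanged.

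*S4. Splitting off a plane –* Let $F$ satisfy $F(cu)=|c|^{2-2n}F(u)$. Define
$$\int F\,d[u]=\int F(u)\,\delta(u^\dagger\eta u)\,d^2u_2\cdots d^2u_n\Big|_{u_1=1}.$$
This equals $\int F\varphi\,\delta(u^\dagger\eta u)\,d^{2n}u$ for any $\varphi$ with $\int\varphi(cu)|c|^{-2}d^2c=1$. It is thus invariant under isometries of $\eta$. The choice $\varphi=\pi^{-1}\delta(\sum_{j\le M}|u_j|^2-1)$ gives
$$
\int F\,d[u]=\frac{\pi^{n-1}}{(M-1)!\,(d-1)!}\,\langle F(u)\rangle ,\tag{S3}
$$
with $u$ distributed as in Theorem 1. Let $d\Sigma=d[u]$ for $\beta=1$ and $d\Sigma=d[u]\,d[v]$ for $\beta=2$. From now on $m=n-2$.

**Lemma 2.** *Let $z$ be a simple root of $\det(X-z\eta)$ with $\operatorname{Im}z>0$, and let $Xu=z\eta u$ and $Xv=\bar z\eta v$. Let $X'$ and $\eta'$ be the matrices of the forms $X$ and $\eta$ in an $\eta$-orthonormal basis of the $\eta$-orthogonal complement of $\operatorname{span}(u,v)$. Then the form $X$ is block diagonal in this splitting, and*
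$$
dX=C_\beta\,\frac{(\operatorname{Im}z)^\beta}{|\tau|^{\beta(n-1)}}\,|\det(X'-z\eta')|^{2\beta}\,d^2z\,dX'\,d\Sigma ,\tag{S4}
$$
*with $C_1=2^{n+1}$ and $C_2=16$.*

*Proof.* The block structure follows from the eigenvalue equations. Conversely, any data with $\tau\ne0$ determine $X$. Both sides of (S4) are invariant under isometries of $\eta$. We may therefore compute at the point
$$\eta=\operatorname{diag}(1,-1)\oplus\eta',\qquad u=e_1+ie_2,\qquad v=e_1-ie_2,$$
where $\tau=2$. The three blocks of a variation of $X$ contribute separately to first order, and the lower block contributes $dX'$.

With $z=z_1+iz_2$, write the upper block as
$$\begin{pmatrix}z_1+\alpha&z_2+i\alpha'\\ z_2-i\alpha'&-z_1+\alpha\end{pmatrix},$$
where $\alpha'$ is absent for $\beta=1$. Its measure is $2\,d^2z\,d\alpha\,(d\alpha')$. To first order in $\alpha,\alpha'$ the root remains $z$. The second components of the eigenvectors become $u_2=ie^{i\phi}$ and $v_2=-ie^{-i\phi'}$, with $\phi=(\alpha-\alpha')/z_2$ and $\phi'=(\alpha+\alpha')/z_2$. This block thus contributes $2z_2\,d^2z\,d\phi$ for $\beta=1$, and $z_2^2\,d^2z\,d\phi\,d\phi'$ for $\beta=2$.

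An off-diagonal block with columns $Y_1,Y_2$ produces lower components $u',v'$ satisfying
$$(X'-z\eta')u'=-(Y_1+iY_2),\qquad (X'-\bar z\eta')v'=-(Y_1-iY_2).$$
It contributes $|\det(X'-z\eta')|^2du'$ for $\beta=1$, and $4^{-m}|\det(X'-z\eta')|^4du'dv'$ for $\beta=2$. At the chosen point $d[u]=\frac12d\phi\,du'$, and likewise for $v$. Multiplying the contributions gives (S4). ∎

*S5. Integrating out the complement –* Call a norm on $\mathbb F^{2m}$ compatible if it is the pullback of the Euclidean norm by a linear map preserving $\omega$. By the Iwasawa decomposition, its square has the form
$$\xi^\dagger Z_2\xi+(\zeta-Z_1\xi)^\dagger Z_2^{-1}(\zeta-Z_1\xi),$$
with $Z_1$ Hermitian and $Z_2>0$. Let $\mathsf G(X)$ be the Gram matrix of the columns of $\binom1X$ in this norm. Under the substitution $X=Z_1+Z_2^{1/2}\hat XZ_2^{1/2}$, the measure $c_m\det\mathsf G(X)^{-a_m}dX$ becomes the Lorentzian law of $\hat X$.

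**Lemma 3.** *For any compatible norm,*
$$
c_m\int\frac{|\det(X-i\eta')|^{2\beta}}{\det\mathsf G(X)^{a_m+\beta}}\,dX=\epsilon_\beta\int_{[-1,1]^\beta}\chi_\beta\prod_l\det\big(\tfrac12\mathsf G(i\eta')+\lambda_l\eta'\big)\,d\lambda_l,\tag{S5}
$$
*where $\epsilon_1=2^{-n-1}n(n+1)$ and $\epsilon_2=2^{-2n-1}n^2(n^2-1)$.*

*Proof.* The substitution above extracts a factor $\det Z_2^\beta$ from both sides. It replaces $i\eta'$ by $B=Z_2^{-1/2}(i\eta'-Z_1)Z_2^{-1/2}$, and $\eta'$ by $\operatorname{Im}B$. Put $P_\pm=(1\pm iB)/2$. Then
$$(\hat X-i)^{-1}(\hat X-B)=UP_++P_-,\qquad 4P_\pm^\dagger P_\pm=1+B^\dagger B\mp2\operatorname{Im}B ,$$
with $U$ circular. By continuity we may assume $P_-$ invertible. With $S=P_+P_-^{-1}$, the claim becomes
$$
\big\langle|\det(1+US)|^{2\beta}\big\rangle=2^{\beta m}\epsilon_\beta\int\chi_\beta\prod_l\det\Big(\frac{1+\lambda_l}2+\frac{1-\lambda_l}2S^\dagger S\Big)d\lambda_l .\tag{S6}
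$$
For the CUE, (S6) is the fourth-moment case of the formula of Fyodorov and Khoruzhenko [19].

For the COE the matrix $S$ is symmetric, so by Takagi's factorization we may take it diagonal. Expand $\det(1+US)$ in principal minors. The cross terms vanish by phase invariance.

Write $U=OO^T$ with $O$ Haar unitary. For $|I|=j$ we have $\det U_{II}=\sum_{I'}(\det O_{II'})^2$. The $\binom mj$ terms are orthogonal. Each is a matrix element between unit vectors in the irreducible representation $(2^j)$, whose dimension is $\binom mj\binom{m+1}j/(j+1)$. Hence
$$
\langle|\det U_{II}|^2\rangle=\frac{j+1}{\binom{m+1}j}=(m+2)(m+3)\int_0^1y^{j+1}(1-y)^{m+1-j}dy .
$$
Summing over $I$ and putting $y=(1-\lambda)/2$ gives (S6). ∎

*Proof of Eq. (3).* The map $(\xi,\zeta)\mapsto(|A|^{-1/2}\xi,\ |A|^{1/2}\zeta+\operatorname{Re}b\,|A|^{-1/2}\xi)$ preserves $\omega$. It sends the graph of $X$ to $L$, and $(y,i\eta y)$ to $V(y)$. In the pulled-back norm, $X$ has the law $c_n\det\mathsf G(X)^{-a_n}dX$.

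In the splitting of Lemma 2 we have $L=\Pi\oplus\operatorname{graph}X'$. The $\omega$-orthogonal complement of $\Pi$ is $\Pi\oplus\mathbb F^{2m}$. The distance to $\Pi$ is a compatible norm on $\mathbb F^{2m}$, since projection identifies this space with the $\mathcal I$-invariant subspace $(\Pi\oplus\mathcal I\Pi)^\perp$. Denote its Gram matrices by $\mathsf G'$.

The pair $(u,v)$ has determinant of modulus $|\tau|$ in an $\eta$-orthonormal basis of its span. Therefore
$$
\det\mathsf G(X)=\frac{4\Delta}{|\tau|^2}\det\mathsf G'(X').\tag{S7}
$$

We next show that
$$
\Delta\,\det\big(\tfrac12\mathsf G'(i\eta')+\lambda\eta'\big)=D(\lambda).\tag{S8}
$$
Let $G=\operatorname{diag}(G_j)$ and $\hat h=\operatorname{diag}(h_j)$. Then
$$\tfrac12V(y)^\dagger V(y')+\lambda y^\dagger\eta y'=y^\dagger Gy',\qquad \tfrac12\tilde V(v)^\dagger V(y)=v^\dagger\hat hy .$$
The hyperplane $u^\dagger\eta y=0$ is spanned by $u$ and the basis chosen in Lemma 2. By Schur's formula, the left side of (S8) is the determinant of the form $G$ in this basis, bordered by $v^\dagger\hat h$ and $p_v$.

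Adding $v$ gives a basis of $\mathbb C^n$ whose determinant has modulus $|\tau|=|u^\dagger\eta v|$. The constraint can therefore be imposed by one more border, with no extra factor. The left side of (S8) equals
$$
-\det\begin{pmatrix}G&\hat h^\dagger v&\eta u\\ v^\dagger\hat h&p_v&0\\ u^\dagger\eta&0&0\end{pmatrix}
=\det G\Big[\big(p_v-v^\dagger|\hat h|^2G^{-1}v\big)\,u^\dagger G^{-1}u+|v^\dagger\hat hG^{-1}\eta u|^2\Big].
$$
Now $g_j-|h_j|^2/G_j=\eta_j\lambda+(1-\lambda^2)/G_j$ and $v^\dagger\eta v=0$. This proves (S8).

Insert (S4) and (S7) into (S2). The total power of $|\tau|$ is $2a_n-\beta(n-1)-2=0$. Since $a_n=a_m+\beta$, the integral over $X'$ is given by (S5) and (S8). Using $a_n+\beta=k+1$, we obtain
$$
\nu_\pm=\frac{2\pi}n\,\frac{c_n}{c_{n-2}}\,\frac{C_\beta\,\epsilon_\beta}{4^{a_n}}\int d\Sigma\;\frac{\langle J_\pm\rangle_s}{\Delta^{k+1}}\int\chi_\beta\prod_lD(\lambda_l)\,d\lambda_l .
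$$
By (S1), the ratio $c_n/c_{n-2}$ is $2^{n-2}(n-1)!\,\pi^{-n}$ for $\beta=1$, and $4^{2n-3}(n-1)!\,(n-2)!\,\pi^{1-2n}$ for $\beta=2$. Applying (S3) gives (3) and completes the proof of Theorem 1. ∎

*S6. Weak coupling –* Take $E_0=0$, all $\theta_j=1$, and identical leads. Let $\tau_1$ and $\tau_2$ be the sums of $\bar v_ju_j$ over the leads and over the absorbers. They are independent and rotation invariant, and each is distributed as a diagonal entry of a circular matrix. Thus $1-|\tau_l|^2$ has density $\alpha_ly^{\alpha_l-1}$ on $[0,1]$, with
$$\alpha_1=\beta(M-1)/2,\qquad \alpha_2=\beta(d-1)/2 .$$
If $\alpha_l=0$, this means $|\tau_l|=1$. By rotation invariance we may replace $h_j$ on the leads by $h_L=\sqrt{g_L^2-1}$. Then $p_u=p_v=p$, $q=h_L\tau_1+h\tau_2$ and $w=\tau_2$.

*Proof of Corollary 2.* Put $\varepsilon=(g_Lg)^{-1/2}$, $P_1=g_L/p$ and $P_2=g/p$. Then $\varepsilon\to0$, $P_1\to\tilde\gamma/(1+\tilde\gamma)$, and $p\varepsilon=(P_1P_2)^{-1/2}$. Introduce
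$$Y_l=\frac{P_l(1-|\tau_l|^2)}{\varepsilon^2},\qquad \Phi=\frac{\sqrt{P_1P_2}}{\varepsilon}\arg\frac{\tau_1}{\tau_2},\qquad \Xi=1+Y_1+Y_2+\Phi^2 .$$
We have the identity
$$\Delta=p^2-(h_L+h)\big(h_L|\tau_1|^2+h|\tau_2|^2\big)+h_Lh\,|\tau_1-\tau_2|^2 .$$
At fixed $Y_l$ and $\Phi$, expansion gives
$$\Delta\sim p^2\varepsilon^2\,\Xi,\qquad D\sim g_L^Mg^d\,p^2\varepsilon^4(1+\Phi^2),\qquad J/p\to1+s .$$
The same expressions give the uniform bounds $\Delta\ge cp^2\varepsilon^2\Xi$, $D\le Cg_L^Mg^dp^2\varepsilon^4\Xi$ and $|J|\le2p$. The rescaled integrand is therefore dominated by $Y_1^{\alpha_1-1}Y_2^{\alpha_2-1}\Xi^{\beta-k-1}$, where $Y_l$ is omitted if $\alpha_l=0$. This is integrable because $k+1-\beta-\alpha_1-\alpha_2=\beta/2+1$.

Since $1+s\ge0$, we get $\nu_-\to0$. In $\nu_+$ the powers of $p$, $\varepsilon$ and $P_l$ combine to $P_1^{\beta M/2}P_2^{\beta d/2}$. Integration over $\lambda_l$ and $Y_l$ gives the coefficient
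$$
\frac{(n+1)n^{\beta-1}}{4\,\mathrm B(M,d)^\beta}\cdot\frac{4\beta}3\cdot\frac{\Gamma(\alpha_1+1)\Gamma(\alpha_2+1)\Gamma(\frac{3\beta}2+1)}{\Gamma(k+1)}\int_{\mathbb R}\frac{d\Phi}{2\pi(1+\Phi^2)^{\beta/2+1}} .
$$
This equals $1/\mathrm B(\beta M/2,\beta d/2)$, by the duplication formula when $\beta=1$. ∎

*S7. Proof of Theorem 2 –* Keep $\tau_1$, $\tau_2$ and $h_L$ from S6, and substitute $\lambda=p\xi-g_L$. Equation (3) becomes
$$
\nu_\pm=\frac{(n+1)n^{\beta-1}}{4p^2}\Big\langle J_\pm\Big(1-\frac{|q|^2}{p^2}\Big)^{-k-1}\chi_\beta\prod_lR(\xi_l)\Big\rangle,\tag{S9}
$$
where
$$
R(\xi)=\frac{1-\lambda^2+|(1-\xi)h_L\tau_1-\xi h\tau_2|^2}{p^2\,\xi(1-\xi)} .
$$
The $\xi_l$ are independent $\mathrm{Beta}(M,d)$ variables, and $\chi_\beta$ is set to zero unless all $|\lambda_l|\le1$.

In estimates at finite $n$ we read $\mu$ as $d/n$. Let $y_l=|\tau_l|^2$ and $\Theta=(1-y_1)^{1-\mu}(1-y_2)^\mu$. For a suitable constant $C$, the joint density of $(y_1,y_2)$ is at most $n^2\Theta^{k-C}$. Also, $1-|q|^2/p^2$ is bounded below by a positive constant, because $h_L+|h|<p$.

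*Inside the window.* Suppose $|\lambda_*|<1$. A direct calculation gives
$$
\varepsilon:=1-\frac1{p^2}\Big(\frac{h_L^2}{1-\mu}+\frac{h^2}\mu\Big)=\frac{1-\lambda_*^2}{p^2\mu(1-\mu)}>0 .
$$
Put $\bar y=(1-\mu)y_1+\mu y_2$. The arithmetic–geometric mean inequality gives $\Theta\le1-\bar y$. The Cauchy–Schwarz inequality gives $|q|^2/p^2\le(1-\varepsilon)\bar y$. Hence
$$\frac{\Theta}{1-|q|^2/p^2}\le e^{-\varepsilon\bar y}.$$
This provides Gaussian domination in the variables $\sqrt k\,\tau_l$.

The triple $\sqrt k\,(\tau_1,\tau_2,s)$ converges to $(z_1,z_2,\operatorname{Re}z_3)$. Here the $z_l$ are independent complex Gaussians with variances $1/(1-\mu)$, $1/\mu$ and $1$. The $\xi_l$ concentrate at $1-\mu$, with variance asymptotic to $\mu(1-\mu)/n$. Consequently
$$n^{\beta-1}\Big\langle\chi_\beta\prod_lR(\xi_l)\Big\rangle_\xi\to\beta p^2\mu(1-\mu)\,\varepsilon^2 ,$$
and the left side is bounded uniformly in $\tau_1,\tau_2$.

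Let $\hat q=h_Lz_1+hz_2$ and $\hat q'=\hat q+pz_3$. Given $z_1,z_2$, the limit of $kJ$ has the law of $\operatorname{Re}(\bar z_2\hat q')$. The power of $1-|q|^2/p^2$ in (S9) tends to $e^{|\hat q|^2/p^2}$, whose mean is $1/\varepsilon$. Therefore
$$\nu_\pm\to\tfrac12\mu(1-\mu)\,\varepsilon\,\big\langle(\operatorname{Re}\bar z_2\hat q')_\pm\big\rangle_*,$$
where the star denotes the Gaussian law reweighted by this exponential. A rank-one update of the covariance gives
$$
\langle\bar z_2\hat q'\rangle_*=\frac h{\mu\varepsilon},\qquad\langle|z_2|^2\rangle_*=\frac1\mu+\frac{h^2}{\mu^2p^2\varepsilon},\qquad\langle|\hat q'|^2\rangle_*=\frac{p^2}\varepsilon .
$$
The product of the last two quantities is $(\Omega/\mu\varepsilon)^2$. Diagonalizing the quadratic form, we find that $\operatorname{Re}\bar z_2\hat q'$ has the law of
$$\frac{(\Omega+h)\mathcal E_1-(\Omega-h)\mathcal E_2}{2\mu\varepsilon},$$
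with independent unit exponential variables $\mathcal E_1,\mathcal E_2$. Its positive and negative parts have means $(\Omega\pm h)^2/(4\Omega\mu\varepsilon)$. This proves (6).

*Outside the window.* Suppose $|\lambda_*|>1$. Let $\lambda_0=\operatorname{sgn}\lambda_*$ and $\xi_0=(g_L+\lambda_0)/p\in(0,1)$. Then $\xi_0$ is the allowed value of $\xi$ nearest to $1-\mu$, and
$$\mathcal A=\Big(\frac{\xi_0}{1-\mu}\Big)^{1-\mu}\Big(\frac{1-\xi_0}\mu\Big)^\mu<1 .$$
By Stirling's formula, each average over $\xi_l$ in (S9) contributes at most $\mathcal A^{n+o(n)}$.

Write $h_L^2=(g_L-\lambda_0)(g_L+\lambda_0)$ and $h^2=(g+\lambda_0)(g-\lambda_0)$. The Cauchy–Schwarz inequality gives $|q|^2/p^2\le\xi_0y_1+(1-\xi_0)y_2$. The weighted arithmetic–geometric mean inequality then gives
$$1-|q|^2/p^2\ \ge\ \xi_0(1-y_1)+(1-\xi_0)(1-y_2)\ \ge\ \mathcal A\,\Theta .$$
The average over $\tau_1,\tau_2$ therefore contributes at most $\mathcal A^{-\beta n/2+o(n)}$. Since $J$ is bounded, $\nu\le\mathcal A^{\beta n/2+o(n)}$. ∎
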